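# When Is Planning Enough? The Oracle Complexity of Linear Bandits for Every Convex Cone of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle-efficient algorithms for linear bandits optimize arbitrary linear objectives over the action set. Many planners accept only a convex cone of objectives, such as nonnegative edge lengths. For every closed convex cone, we determine how many calls to such a planner a learner needs on worst-case action sets, up to logarithmic factors in the exponent. The answer depends on one integer: the codimension $s$ of the largest subspace contained in the cone.

For bounded rewards and compact action sets fixed in advance, $\exp(\widetilde O(s))$ calls per round, times a polylogarithmic factor, give the minimax regret $\widetilde O(d\sqrt T)$. With fewer than $\exp(\Omega(s))$ calls in total, regret is linear, even with one action set and no noise. If the parameter is known up to relative error $\rho\le1/2$ in the order of the cone, the threshold for $\mathrm{poly}(d)\sqrt T$ regret is $\exp(\widetilde\Theta(\rho^2s))$, up to polynomial factors. For constant $\rho$ it is $2^{\Theta(s)}$. Below the threshold, even a perfect exploration basis for a fixed action set leaves the optimal regret exponent at $2/3$.

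These bounds count planner calls and no other computation. For nonnegative costs we also construct explicit $0/1$ action sets with a polynomial-time planner on which efficient learning is impossible unless $\mathsf{NP}=\mathsf{RP}$.

## 1 Introduction

In a contextual linear bandit, a learner repeatedly selects $X_t$ from a set $A_t\subseteq\mathbb R^d$ and receives a reward with mean $\langle\theta,X_t\rangle$. When $A_t$ is too large to list, the learner relies on a *planner*, a procedure that would find the best action if $\theta$ were known. One would like every efficient planner to yield an efficient learner.

GWidExplore (Anonymous, 2026) establishes this, at the minimax regret rate, for obliviously chosen convex action sets and planners that accept *every* linear objective. It explores by maximizing and minimizing a random Gaussian objective. The minimization asks for more than the ability to plan. Shortest paths are easy to compute, while longest paths are NP-hard. The same asymmetry separates minimum from maximum cuts, and concave from convex quadratic maximization. In each case the planner accepts a convex cone $\mathcal C$ that contains the true parameter, and a Gaussian objective will rarely belong to it.

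Kakade, Kalai, and Ligett (2009) observed that this restriction can be fatal, by giving a counterexample for a circular cone. Thus learning can fail for one cone and succeeds for the whole space. Their example does not settle the nonnegative orthant, which has only $d$ extreme rays, or cones in general. We ask for which cones planning is enough, and at what cost.

The shape of the cone turns out to matter very little. Let $s$ be the codimension of $\mathcal C\cap-\mathcal C$. We prove that *every* cone has an action set on which exponentially many calls in $s$ are needed to avoid linear regret. Conversely, for bounded rewards and oblivious action sets, a number of calls exponential in $\widetilde O(s)$ gives $\widetilde O(d\sqrt T)$ regret. The case $s=0$ recovers the rate of GWidExplore for bounded rewards. Among convex classes of objectives, therefore, a general efficient reduction from learning to planning exists only for those that are linear spaces apart from logarithmically many dimensions.

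We also determine how much two kinds of side information help. Suppose first that the learner has a nominal parameter with relative error $\rho$, such as edge lengths known to within a factor $1\pm\rho$. The logarithm of the required number of calls is then $\rho^2s$, up to logarithmic terms and factors. Suppose next that it has a perfect exploration basis for a fixed action set. One call then gives regret of order $T^{2/3}$, and no learner below the same threshold achieves a smaller exponent.

The lower bounds are worst-case over action sets. They describe what follows from a planner alone, and particular combinatorial problems may have further useful structure. Section 3 states the results, Section 4 gives the algorithm, and Section 5 explains the arguments. The appendices contain complete proofs.

## 2 Related work

**Unrestricted linear optimization.** Polyhedral optimism (Dani et al., 2008), Thompson sampling with inflated variance (Agrawal and Goyal, 2013), and spanner-based exploration (Awerbuch and Kleinberg, 2008; Zhu et al., 2022) place no sign restrictions on their queries. With such an oracle, Anonymous (2026) obtains $\widetilde O(d\sqrt T)$ regret for oblivious convex action sets. Gopalan (2026) obtains $O(d\sqrt T)$ regret for stochastic linear bandits with one call per round.

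**Restricted planners.** With full information, planners for nonnegative costs suffice for low regret (Kalai and Vempala, 2005). With bandit feedback, Kakade et al. (2009) assume an exploration basis and justify the assumption by the counterexample mentioned above. Their regret bound, and those of Garber (2017) and Hazan et al. (2018), scale as $T^{2/3}$ and cover approximate planners and adversarial losses. We borrow their idea of an action that is optimal only on a small cap of objectives. Our contributions are its realization inside every cone, the nearly matching upper bounds, and the $T^{2/3}$ lower bound for exact planners and stochastic rewards.

**Computational hardness.** Zhang et al. (2025) study the tractability of the optimistic step of LinUCB. Brukhim et al. (2025) show that maximization and regression oracles do not suffice for general reward classes. Kane et al. (2022) prove hardness for reinforcement learning with linear value functions. Our hardness result concerns noiseless linear costs on a fixed set of $0/1$ vectors.

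**Layering and Gaussian width.** Our algorithm uses the layering of Auer (2002) and Chu et al. (2011). From Anonymous (2026) it takes whitened Gaussian queries, and one-bit rounding as a way to remove history dependence from the noise. Normalizing errors by estimated gaps appears in Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Our induction on relative gap accuracy resembles that of Agarwal et al. (2014).

**Convex geometry.** The lower bound uses a nonsymmetric form of the section argument behind the quotient-of-subspace theorem (Milman, 1985; Milman and Pajor, 2000). The upper bound uses the tensor-power method of Barvinok (2014) for approximating convex bodies by polytopes. We derive the versions that we need.

## 3 Problem Setup and Main Results

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_V=\sqrt{x^\top Vx}$. In bounds, $c$ and $C$ are positive universal constants. The symbol $\widetilde O$ hides powers of $\log(dRT/\delta)$.

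**Protocol.** Fix $d\ge1$, $T\ge2$, $R\ge1$ and $\delta\in(0,1/2)$, all known to the learner. In round $t$ it must play some $X_t\in A_t$, and it observes $Y_t$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{x\in A_t}\langle\theta,x\rangle-\langle\theta,X_t\rangle\Big).$$

**Assumption 3.1 (Oblivious bounded instance).** The parameter $\theta$ and the nonempty compact sets $A_1,\dots,A_T$ are fixed in advance. We have $\|\theta\|\le R$, and every action satisfies $\|x\|\le R$ and $|\langle\theta,x\rangle|\le1$.

**Assumption 3.2 (Bounded rewards).** $Y_t\in[-1,1]$, and its conditional mean given $X_t$ and the entire past is $\langle\theta,X_t\rangle$. The environment cannot see the learner's future random draws.

**Assumption 3.3 (Planner).** A known closed convex cone $\mathcal C\subseteq\mathbb R^d$ contains $\theta$. The learner accesses $A_t$ through a deterministic measurable map $\mathrm{Plan}_t$. Given $p\in\mathcal C$, it returns a maximizer of $\langle p,\cdot\rangle$ over $A_t$. Objectives outside $\mathcal C$ are not accepted.

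Passing to the span of $\mathcal C$, we assume that it has nonempty interior.

**Definition 3.4 (One-sided dimension and relative error).** Let $W=\mathcal C\cap-\mathcal C$. The *one-sided dimension* of $\mathcal C$ is $s=d-\dim W$. For $\theta_0\in\operatorname{int}\mathcal C$ and $\rho\in(0,1)$, let
$$S=\{z:\theta_0+z\in\mathcal C,\ \theta_0-z\in\mathcal C\},\qquad\Theta_\rho=\theta_0+\rho S.$$

The set $S$ is a closed symmetric convex neighborhood of zero. It satisfies $S+W=S$, and $S\cap W^\perp$ is compact. For example, let $\mathcal C=\mathbb R_+^s\times\mathbb R^{d-s}$. Then $\theta\in\Theta_\rho$ means that its first $s$ coordinates are within a factor $1\pm\rho$ of their nominal values. The remaining coordinates are unrestricted.

**Main results.**

**Theorem 3.5 (Upper bounds).** *Under Assumptions 3.1–3.3, there are learners with the following guarantees. The call bounds hold always, and the regret bounds hold with probability at least $1-\delta$.*

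(i) *With no further knowledge, $(3R^2T)^s\cdot\widetilde O(1)$ calls per round give regret $\widetilde O(d\sqrt T)$.*

(ii) *If $\theta$ is known to lie in $\Theta_\rho$, then $(C/(1-\rho))^s\cdot\widetilde O(1)$ calls per round give regret $\widetilde O(d\sqrt T)$.*

(iii) *Suppose in addition that $\rho\le1/2$, $s\ge1$ and $\|\theta_0\|\le R$. Put $\lambda_\rho=\min\{1/\rho,3\sqrt s\}$. Then $\lambda_\rho^{C(1+\rho^2s)}\cdot\widetilde O(1)$ calls per round give regret*
$$\widetilde O\big((d+\lambda_\rho\sqrt{sd})\sqrt T\big)\le\widetilde O(d^{3/2}\sqrt T).$$

The lower bounds require the norm bound $R$ to accommodate the scale of the cone. Let $r_0$ be the Euclidean inradius of $S$ and $r_1$ the circumradius of $S\cap W^\perp$. Set
$$R_0=\|\theta_0\|+r_1+\frac{C}{\rho r_0}.$$
For the orthant with $\theta_0=(1,\dots,1)$, this is $O(\sqrt d+1/\rho)$.

**Theorem 3.6 (Lower bound for every cone).** *Let $\mathcal C$ have $s\ge3$. Let $\theta_0\in\operatorname{int}\mathcal C$, $\rho\in(0,1)$ and $R\ge R_0$. Suppose a randomized learner makes at most $c\exp(c\rho^2s)$ calls in total. Then there is an instance with $\theta\in\Theta_\rho$, one fixed convex action set, and noiseless rewards, on which $\mathrm{Reg}_T=T$ with probability at least $0.9$.*

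**Corollary 3.7 (Dichotomy).** *Consider a sequence of cones and nominal parameters indexed by $d$, with $\rho=1/2$ and $R_0\le R\le\mathrm{poly}(d)$. The following are equivalent:*

(a) *Some learner makes $\mathrm{poly}(d,T)$ calls and has expected regret $\mathrm{poly}(d)\,T^{1-\alpha}$, for a constant $\alpha>0$, on all instances with $\theta\in\Theta_{1/2}$.*

(b) *$s=O(\log d)$.*

*When these hold, polynomially many calls give regret $\widetilde O(d\sqrt T)$.*

*Proof.* If (b) holds, use Theorem 3.5(ii) with $\delta=1/(2T)$. If (a) holds, choose $T=\mathrm{poly}(d)$ so that the regret bound is below $0.9T$. Theorem 3.6 then gives $ce^{cs/4}\le\mathrm{poly}(d)$. ∎

A *perfect exploration basis* for $A$ is a known compact set $P\subseteq A$ with $A\subseteq\operatorname{conv}(P\cup-P)$. Such a set contains an exact barycentric spanner of $A$ and supports a G-optimal design for $A$.

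**Theorem 3.8 (With an exploration basis).** *Suppose that the action set is fixed and the learner is given a perfect exploration basis.*

(i) *For every cone, one call gives regret $\widetilde O((dT)^{2/3})$ with probability at least $1-\delta$.*

(ii) *Under the hypotheses of Theorem 3.6, if $T\ge C/\rho^3$, some instance with $\theta\in\Theta_\rho$ and rewards in $\{\pm1\}$ has $\mathbb E\,\mathrm{Reg}_T\ge cT^{2/3}$.*

**Theorem 3.9 (Explicit action sets).** *Fix a rational $\rho\in(0,1)$. To each Boolean formula $\varphi$ one can associate a set $A_\varphi\subseteq\{0,1\}^d$, with $d=\mathrm{poly}(|\varphi|)$, such that:*

(i) *Given $\varphi$ and nonnegative rational costs, a cheapest element of $A_\varphi$ can be found in deterministic polynomial time.*

(ii) *Let the unknown coordinate costs lie in $\{1-\rho,1+\rho\}$, and let the reward be the total cost times $-1/d$, without noise. Unless $\mathsf{NP}=\mathsf{RP}$, no learner that is given $\varphi$ runs in time $\mathrm{poly}(|\varphi|,T)$ and has expected regret $\mathrm{poly}(|\varphi|)\,T^{1-\alpha}$ for a constant $\alpha>0$.*

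*Remark 3.10 (Tightness).* For constant $\rho$, the exponents in Theorems 3.5(ii) and 3.6 agree up to a constant factor. In parts (i) and (iii), a logarithmic factor remains in the exponent. The rate $d\sqrt T$ is minimax for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24). We do not claim that the dimension dependence of the regret in part (iii) is optimal.

## 4 Algorithm

The algorithm, ConeExplore, divides the possible parameters into cells. Each cell is small enough that a fixed enlargement of it lies inside $\mathcal C$. Within a round, the algorithm passes through layers of increasing accuracy. At each layer every cell proposes an action, and an optimistic rule selects among the proposals. All cells share their data, so the number of cells affects the number of calls but not the regret bound.

### 4.1 Notation and Parameters for the Algorithm

**Definition 4.1 (Cover).** Let $\lambda\ge1$. A *$(\lambda,q)$-cover* is a list of cells $z_i+B_i$, $i\in[n]$. Each $B_i$ is nonempty, closed, convex and symmetric, with $B_i+W=B_i$. We require:

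- **(C1)** $z_i+49\lambda B_i\subseteq\mathcal C$ for every $i$.
- **(C2)** Every possible $\theta$ is within distance $1/(RT)$ of a cell with $\|z_i\|\le R$.
- **(C3)** If $D\subseteq2B_i$ is nonempty, compact, and contained in a subspace complementary to $W$, then some $Q\subseteq D$ with $|Q|\le q$ satisfies $\max_Df\le\lambda\max_Qf$ for every seminorm $f$.

**Parameters.** Set
$$L=\lceil\log_2(12R^2T)\rceil,\qquad\varepsilon_\ell=12R^2\,2^{-\ell},\qquad\Lambda=\log\frac{100T(L+1)}{\delta},$$
$$J=\lceil2\Lambda\rceil,\qquad\Gamma=d\log(1+R^4T),\qquad\beta=\sqrt{\Gamma+2\Lambda}+2.$$

**Layer states.** Each layer $\ell\in\{0,\dots,L\}$ keeps two initially empty datasets of pairs $(X,Z)$, called *estimation* and *selection*. The estimation dataset defines
$$V_\ell=R^{-2}I+\sum XX^\top,\qquad\tilde\theta_\ell=V_\ell^{-1}\sum XZ.$$
The selection dataset defines $U_\ell$ and $\bar\theta_\ell$ in the same way. All unspecified choices follow fixed measurable rules.

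### 4.2 Algorithm Description

**Algorithm 1 (ConeExplore, round $t$).** Set $p_i=z_i$ for all $i$. For $\ell=0,\dots,L$, write $V=V_\ell$ and $\varepsilon=\varepsilon_\ell$, and do the following.

1. *Build perturbations.* Let $\Pi$ be the $V$-orthogonal projection onto $W$. Draw independent $g_1,\dots,g_J\sim N(0,V^{-1})$. For each cell, apply (C3) to
$$D_i=\{e\in2B_i:\Pi e=0,\ \|e\|_V\le6\Lambda\sqrt s\}$$
to obtain $Q_i$. Put
$$\Xi_i=\{\pm96\Lambda\,\Pi g_k:k\in[J]\}\cup\{\pm24\lambda e:e\in Q_i\}.$$

2. *Test each cell.* Compute $a_i=\mathrm{Plan}_t(p_i)$, and $x_\xi=\mathrm{Plan}_t(p_i+\xi)$ for each $\xi\in\Xi_i$. The cell *passes* if $\langle p_i+\xi,x_\xi-a_i\rangle\le\varepsilon$ for all $\xi\in\Xi_i$.
   - If it passes, set $y_i=a_i$ and $b_i=0$.
   - Otherwise, take a violating $\xi$. Let $y_i$ be whichever of $x_\xi,a_i$ has larger $V^{-1}$-norm, and set $b_i=2\|\xi\|_V\|y_i\|_{V^{-1}}$.

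3. *Select.* Put $w_i=\beta\|y_i\|_{U_\ell^{-1}}$. Let $j$ maximize the index $I_i=\langle\bar\theta_\ell,y_i\rangle+w_i+4b_i$.

4. *Play.* If $\max\{w_j,b_j\}>\varepsilon$ or $\ell=L$, play $X_t=y_j$. Draw $Z_t\in\{\pm1\}$ with mean $Y_t$, and discard $Y_t$. Add $(X_t,Z_t)$ to this layer's estimation dataset if $b_j>w_j$, and to its selection dataset otherwise. End the round.

5. *Refine.* If no action was played, replace each $p_i$ by the $V$-projection of $\tilde\theta_\ell$ onto $z_i+B_i$, and continue to the next layer.

**Theorem 4.2.** *Given a $(\lambda,q)$-cover with $n$ cells, Algorithm 1 makes at most $Cn(q+\Lambda)L$ calls per round, all with objectives in $\mathcal C$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le C\Big(\sqrt\Gamma+\Lambda\big(\sqrt d+\sqrt\Lambda+\lambda\sqrt s\big)\Big)\sqrt{L\Gamma T}.$$

*Remark 4.3 (Two datasets).* Selecting among cells requires rewards, whereas the Gaussian comparison requires a design that does not depend on its own rewards. The two datasets separate these needs. A layer's estimation rewards are read only in step 5, and so affect only later layers.

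*Remark 4.4 (Sign constraints).* For $\mathcal C=\mathbb R_+^s\times\mathbb R^{d-s}$, the factor $(3R^2T)^s$ in Theorem 3.5(i) improves to $(C\log(dRT))^s$. Appendix A.4 gives the cover.

## 5 Analysis Overview

**Two kinds of estimation error.** The error of the correct cell splits into a component in $W$ and an $s$-dimensional remainder. Perturbations in $W$ are always accepted by the planner, and logarithmically many Gaussian ones control the first component. The remainder lies in $D_i$ and is controlled deterministically by $Q_i$. A passed test therefore improves all estimated gaps at once. A failed test produces an action whose regret is bounded by its leverage.

**The correct cell need not be identified.** If the correct cell fails its test, its index exceeds the optimal reward by $3\varepsilon$. The algorithm moves to the next layer only when all indices are at most $2\varepsilon$ above that reward. Hence it moves on only after the correct cell has passed.

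**Every cone contains a hard section.** An action set can include decoys that have reward zero for all parameters in a subspace $F$, and positive value for objectives outside $F$. The decoys effectively confine the learner's queries to $\mathcal C\cap F$. We show that every cone has a section of dimension proportional to $s$ in which, for a suitable Euclidean norm, the accepted perturbations have length at most $1$ and the possible parameters have Gaussian width of order $\rho\sqrt s$.

A random direction is then favored by some possible parameter by an amount of order $\rho$. A fixed query favors it by a comparable amount with probability only $\exp(-\Omega(\rho^2s))$. We hide the optimal action in this direction. Finding it with few calls would require extrapolating about $\sqrt s$ times beyond the possible parameters, which the cone does not allow once $\rho^2s$ is large.

## Appendix A. Upper Bounds

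### A.1 Two lemmas

By (C2), fix a cell $i^*$ with $\|z_{i^*}\|\le R$, and a point $\theta'$ in it with $\|\theta-\theta'\|\le1/(RT)$. Every design matrix $V$ in the algorithm has eigenvalues at most $R^{-2}+TR^2$. Therefore
$$\|\theta-\theta'\|_V\le1.\tag{A.1}$$

**Lemma A.1 (Gaussian comparison).** *Fix a seminorm $f$ and at most $T$ actions $X_\tau$. Let $Z_\tau\in\{\pm1\}$ be independent with means $\langle\theta,X_\tau\rangle$, and form $V$ and $\tilde\theta$ as in Section 4.1. Let $\mu$ be a median of $f(g)$, where $g\sim N(0,V^{-1})$. Then*
$$\Pr\big(f(\tilde\theta-\theta')>4\Lambda\mu\big)\le35e^{-\Lambda}.$$

*Proof.* Let $r=\max_{\|y\|_V\le1}f(y)$. The seminorm $f$ dominates the absolute value of a linear functional whose value at $g$ has variance $r^2$. Hence $\mu\ge2r/3$. If $\mu=0$, then $f=0$ and there is nothing to prove. Otherwise, Gaussian concentration gives $\Pr(f(g)>\mu+ru)\le e^{-u^2/2}$ for $u\ge0$, so
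$$\mathbb Ee^{f(g)/\mu}\le e\Big(1+\tfrac32\int_0^\infty e^{3u/2-u^2/2}\,du\Big)\le35.$$

Put $\eta_\tau=Z_\tau-\langle\theta,X_\tau\rangle$ and $\zeta=V^{-1}\sum X_\tau\eta_\tau$. Each $\eta_\tau$ is centered and lies in $[-2,2]$. Replacing it by twice a random sign can only increase the expectation of a convex function of $\zeta$. By Jensen's inequality, so can replacing twice a random sign by $\sqrt{2\pi}$ times a standard Gaussian. Since $V^{-1}(\sum X_\tau X_\tau^\top)V^{-1}\preceq V^{-1}$, we obtain $\mathbb E\psi(\zeta)\le\mathbb E\psi(\sqrt{2\pi}\,g)$ for convex $\psi$.

Apply this to $\psi=\exp(f/(\sqrt{2\pi}\mu))$. Markov's inequality gives $f(\zeta)\le\sqrt{2\pi}\Lambda\mu$, except with probability $35e^{-\Lambda}$. Finally,
$$\tilde\theta-\theta'-\zeta=-R^{-2}V^{-1}\theta+(\theta-\theta')$$
has $V$-norm at most $2$, so its $f$-value is at most $2r\le3\mu$. The claim follows because $\Lambda\ge4$. ∎

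Fix a round. Write $\mathrm{opt}=\max_{x\in A_t}\langle\theta',x\rangle$, and define the true and estimated gaps
$$\Delta(x)=\mathrm{opt}-\langle\theta',x\rangle,\qquad G_p(x)=\max_{y\in A_t}\langle p,y-x\rangle.$$
Call $p$ *$\varepsilon$-accurate* if $|G_p(x)-\Delta(x)|\le(\Delta(x)+\varepsilon)/2$ for all $x\in A_t$. This implies
$$\Delta(x)\le2G_p(x)+\varepsilon,\qquad\varepsilon+G_p(x)\le\tfrac32(\varepsilon+\Delta(x)).\tag{A.2}$$
For $a=\mathrm{Plan}_t(p)$, define the seminorm
$$f_{p,\varepsilon}(\xi)=\max_{x\in A_t}\frac{|\langle\xi,x-a\rangle|}{\varepsilon+G_p(x)}.$$
Because $\Xi_i$ is symmetric, cell $i$ passes exactly when $f_{p_i,\varepsilon}\le1$ on $\Xi_i$.

**Lemma A.2 (Refinement).** *If $p$ is $\varepsilon$-accurate and $f_{p,\varepsilon}(p'-\theta')\le1/12$, then $p'$ is $(\varepsilon/2)$-accurate.*

*Proof.* Let $e(x)=\langle p'-\theta',x-a\rangle$. By (A.2), $|e(x)|\le(\varepsilon+\Delta(x))/8$. We have
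$$G_{p'}(x)-\Delta(x)=\max_{y\in A_t}\big(e(y)-\Delta(y)\big)-e(x).$$
The maximum is at most $\varepsilon/8$. Evaluating at an optimal action shows that it is at least $-\varepsilon/8$. Thus $|G_{p'}(x)-\Delta(x)|\le\varepsilon/4+\Delta(x)/8$. ∎

### A.2 The good event

For a round and a layer that it reaches, write $f=f_{p_{i^*},\varepsilon_\ell}$.

**Lemma A.3.** *With probability at least $1-\delta$, the following hold at every reached layer of every round:*

(a) $f(\Pi(\tilde\theta_\ell-\theta'))\le4\Lambda\max_kf(\Pi g_k)$;

(b) $\|(I-\Pi)(\tilde\theta_\ell-\theta')\|_V\le6\Lambda\sqrt s$;

(c) $\max_k\|g_k\|_V\le\sqrt d+2\sqrt\Lambda$;

(d) $\|\bar\theta_\ell-\theta'\|_{U_\ell}\le\beta$.

*Proof.* Given the previous rounded rewards and the Gaussian draws so far, $Z_t$ is a sign with mean $\langle\theta,X_t\rangle$. This determines its conditional law. We may therefore generate the run as follows, without changing the law of the actions and rounded rewards. Attach an independent uniform variable to each pair of a round and a dataset. Generate $Z_t$ by thresholding the variable of the dataset that receives it. Generate the $g_k$ from independent standard Gaussian vectors attached to each round and layer.

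Fix $\ell$. Condition on all the standard Gaussian vectors, the uniforms of layers below $\ell$, and the selection uniforms of layer $\ell$. The action sets are fixed, no layer reads data from a later layer, and steps 1–4 do not read $\tilde\theta_\ell$. By induction over rounds, this conditioning determines which rounds reach layer $\ell$, their seminorms $f$, and the actions placed in its estimation dataset. The rewards in that dataset remain independent.

Apply Lemma A.1 to $f\circ\Pi$ and to $\|(I-\Pi)\,\cdot\,\|_V$. The square of the latter seminorm at $g$ is $\chi^2_s$, so its median is at most $\sqrt{2s}$. This proves (b), and proves (a) with the median in place of the maximum. The failure probability is at most $70e^{-\Lambda}$ per round and layer.

Now condition instead on the past just before step 1. This fixes $f$, $V$ and $\Pi$. The maximum in (a) falls below the median with probability at most $2^{-J}\le e^{-\Lambda}$. By Gaussian concentration, (c) fails with probability at most $Je^{-2\Lambda}\le e^{-\Lambda}$.

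For (d), the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 2) applies to adaptively chosen actions with conditionally $1$-sub-Gaussian noise. It gives $\|\bar\theta_\ell-\theta\|_{U_\ell}\le\sqrt{\Gamma+2\Lambda}+1$ at all times, except with probability $e^{-\Lambda}$. Add (A.1).

The total failure probability is at most $73T(L+1)e^{-\Lambda}\le\delta$. ∎

### A.3 Proof of Theorem 4.2

Each $p_i$ lies in $z_i+B_i$, and each perturbation lies in $W$ or in $48\lambda B_i$. By (C1), every query is accepted. A round uses at most $(L+1)n(1+2J+2q)$ calls.

Work on the event of Lemma A.3, and fix a round. We show by induction that $p_{i^*}$ is $\varepsilon_\ell$-accurate whenever layer $\ell$ is reached. At layer $0$,
$$|G_{z_{i^*}}(x)-\Delta(x)|\le2R\|z_{i^*}-\theta'\|\le6R^2=\varepsilon_0/2.$$
Assume the claim at layer $\ell$.

**Bounds on the indices.** If any cell $i$ fails with perturbation $\xi$, then
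$$\varepsilon+G_{p_i}(x_\xi)<\langle\xi,x_\xi-a_i\rangle\le b_i.\tag{A.3}$$
In particular, $b_i>\varepsilon$. By (d), every cell satisfies
$$\mathrm{opt}-\Delta(y_i)+4b_i\le I_i\le\mathrm{opt}-\Delta(y_i)+2w_i+4b_i.\tag{A.4}$$

If $i^*$ passes, (A.2) gives $\Delta(y_{i^*})\le\varepsilon$, so $I_{i^*}\ge\mathrm{opt}-\varepsilon$. If $i^*$ fails, then for either choice of $y_{i^*}$, (A.2) and (A.3) give
$$\Delta(y_{i^*})+3\varepsilon\le2G_{p_{i^*}}(x_\xi)+4\varepsilon<4b_{i^*}.$$
Hence $I_{i^*}>\mathrm{opt}+3\varepsilon$ in that case. In both cases the selected cell satisfies
$$\Delta(y_j)\le\varepsilon+2w_j+4b_j.\tag{A.5}$$

**The induction step.** Suppose the algorithm reaches step 5. Then $w_j\le\varepsilon$, and $b_j=0$ by (A.3). By (A.4), $I_j\le\mathrm{opt}+2\varepsilon$. Therefore $i^*$ passed, and $f\le1$ on $\Xi_{i^*}$.

Let $p'$ be the new value of $p_{i^*}$. The cell is invariant under translation by $W$, so $\Pi p'=\Pi\tilde\theta_\ell$. By (a),
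$$f(\Pi(p'-\theta'))\le\frac{4\Lambda}{96\Lambda}=\frac1{24}.$$
Put $e=(I-\Pi)(p'-\theta')$. Both $p'$ and $\theta'$ belong to the cell, so $e\in2B_{i^*}$. Moreover, $(I-\Pi)p'$ is the $V$-projection of $(I-\Pi)\tilde\theta_\ell$ onto a closed convex set that contains $(I-\Pi)\theta'$. Nonexpansiveness of projection and (b) give $\|e\|_V\le6\Lambda\sqrt s$. Thus $e\in D_{i^*}$, and (C3) gives
$$f(e)\le\lambda\max_{Q_{i^*}}f\le\frac1{24}.$$
Lemma A.2 completes the induction.

**Summing the regret.** When an action is played, either $\varepsilon<\max\{w_j,b_j\}$ or $\varepsilon=\varepsilon_L\le1/T$. By (A.5),
$$\Delta(X_t)\le1/T+7\max\{w_j,b_j\}.$$
Let $M_t$ be the design matrix, before the update, of the dataset that receives round $t$. By (c) and the storage rule, $\max\{w_j,b_j\}\le H\|X_t\|_{M_t^{-1}}$, where
$$H=\max\big\{\beta,\ 192\Lambda(\sqrt d+2\sqrt\Lambda),\ 288\lambda\Lambda\sqrt s\big\}.$$
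Also $\Delta(X_t)\le3\le7H$.

For each dataset, the determinant identity and $\min\{1,u\}\le2\log(1+u)$ give $\sum\min\{1,\|X_t\|^2_{M_t^{-1}}\}\le2\Gamma$. There are $2(L+1)$ datasets. Replacing $\theta'$ by $\theta$ changes the total regret by at most $2$. Cauchy–Schwarz now yields
$$\mathrm{Reg}_T\le3+14H\sqrt{(L+1)\Gamma T}.\qquad∎$$

### A.4 Proof of Theorem 3.5

We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1). If a compact set spans a space of dimension $N\ge1$, it supports a probability measure $\nu$ on at most $N(N+1)/2$ points such that $\psi(x)^2\le N\,\mathbb E_\nu\psi^2$ for every point $x$ of the set and every linear functional $\psi$.

**Lemma A.4.** *For every integer $k\ge1$ and $N=\binom{s+k}{k}$, condition (C3) holds with $\lambda=N^{1/(2k)}$ and $q=N^2$.*

*Proof.* The case $D=\{0\}$ is immediate. Otherwise, the set $\{e^{\otimes k}:e\in D\}$ spans a space of dimension at most $N$. Apply Kiefer–Wolfowitz to it, and let $Q\subseteq D$ contain one preimage of each support point. The functional $y^{\otimes k}$ gives
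$$\langle y,e\rangle^{2k}\le N\max_{e'\in Q}\langle y,e'\rangle^{2k}\qquad(e\in D).$$
Every seminorm is a supremum of functions $|\langle y,\cdot\rangle|$. ∎

It remains to construct covers and apply Theorem 4.2.

*Part (i).* Take $B_i=W$. Then (C3) concerns only $D=\{0\}$, so $\lambda=q=1$. As centers, take a maximal subset of $\{z\in\mathcal C:\|z\|\le R\}$ whose projections onto $W^\perp$ are more than $1/(RT)$ apart. Conditions (C1) and (C2) hold, and volume comparison gives $n\le(3R^2T)^s$.

*Part (ii).* For $s=0$, use part (i). Otherwise Lemma A.4 with $k=s$ allows $\lambda=2$ and $q=16^s$. Take $B_i=B=\frac{1-\rho}{98}S$. As centers, take a maximal subset of $\{z\in\Theta_\rho:\|z\|\le R\}$ whose pairwise differences lie outside $B$. Maximality gives (C2), and $z_i+98B\subseteq\theta_0+S\subseteq\mathcal C$ gives (C1). Volume comparison in $W^\perp$ gives $n\le(196/(1-\rho))^s$.

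*Part (iii).* For $\rho>1/120$, the claim follows from part (ii). Otherwise use the single cell $\theta_0+\rho S$. Take
$$k=\lceil(120\rho)^2s\rceil\le s,\qquad\lambda=\sqrt{2es/k}.$$
Since $\binom{s+k}k\le\lambda^{2k}$, condition (C3) holds with $q=\lambda^{4k}$. Moreover, $\lambda\le\min\{1/(49\rho),3\sqrt s\}$. This gives (C1) and the stated bounds. ∎

*The cover for Remark 4.4.* Let each constrained coordinate of a center be either $0$ or a number $(99/98)^j/(RT\sqrt d)\le R$, with $j\ge0$. Set the other coordinates to zero. Let $B_i=\{e:|e_h|\le z_{i,h}/98\text{ for }h\le s\}$, and take $\lambda=2$, $q=16^s$. Condition (C1) is immediate. Rounding the constrained coordinates of $\theta$ down to the grid proves (C2).

### A.5 Proof of Theorem 3.8(i)

Let $n=\lceil(dT)^{2/3}\rceil$. We may assume $T\ge d^2$, since otherwise the trivial bound $2T$ suffices. Take a Kiefer–Wolfowitz measure $\nu$ on $P$, and play each support point $x$ for $\lceil n\nu(x)\rceil$ rounds. This takes at most $n+d^2\le2n$ rounds; if the horizon ends first, we are done.

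Let $U$ and $\bar\theta$ be the resulting ridge design matrix and estimate. The bound $\|x\|_{U^{-1}}\le\sqrt{d/n}$ holds on $P$, and hence on $A$. With probability at least $1-\delta$, we have $\|\bar\theta-\theta\|_U\le\beta$. Projecting $\bar\theta$ onto $\mathcal C$ in the $U$-norm preserves this inequality. Call the planner on the projection and repeat its answer. The regret is at most $4n+2T\beta\sqrt{d/n}$. ∎

## Appendix B. Oracle Lower Bounds

All actions below lie in $W^\perp$, so components of parameters and queries in $W$ have no effect. We therefore work in $W^\perp$ and assume that $\mathcal C\subseteq\mathbb R^s$ contains no line.

### B.1 A section of every cone

We use the following facts about a convex body $K\subseteq\mathbb R^n$; see Artstein-Avidan et al. (2015). Write $\omega_n$ for the volume of the Euclidean unit ball.

- **(F1)** $\operatorname{vol}(K-K)\le4^n\operatorname{vol}K$ (Rogers and Shephard, 1957).
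- **(F2)** If the centroid of $K$ is zero, then $\operatorname{vol}(K\cap-K)\ge2^{-n}\operatorname{vol}K$ (Milman and Pajor, 2000).
- **(F3)** If $K$ is symmetric, it is covered by at most $C_1^n$ translates of some centered ellipsoid of the same volume. Here $C_1\ge1$ is universal (Milman, 1986).
- **(F4)** For $v$ uniform on the unit sphere, $\mathbb E\max_{z\in K}\langle v,z\rangle\ge(\operatorname{vol}K/\omega_n)^{1/n}$ (Urysohn's inequality). Also, $\Pr(\langle v,z\rangle>\tau)\le e^{-n\tau^2/2}$ whenever $\|z\|\le1$ and $\tau>0$.

**Lemma B.1.** *There is a universal $c_0\in(0,1]$ with the following property. For $s\ge3$ and $\theta_0\in\operatorname{int}\mathcal C$, there exist a vector $u$ that is positive on $\mathcal C\setminus\{0\}$ with $\langle u,\theta_0\rangle=1$, a subspace $E\subseteq u^\perp$ of dimension $m\ge s/3$, and an inner product $(\cdot,\cdot)$ on $E$ with norm $|\cdot|$, such that:*

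(a) *If $z\in E$ and $t\theta_0+z\in\mathcal C$, then $|z|\le t$.*

(b) *For $v$ uniform on the unit sphere of $E$, $\mathbb E\max_{z\in S\cap E}(v,z)\ge c_0$.*

*Proof.* **Centering.** Consider
$$\Phi(y)=\int_{\mathcal C}e^{-\langle y,p-\theta_0\rangle}\,dp.$$
This function is finite exactly on the nonempty interior of the dual cone, and is lower semicontinuous by Fatou's lemma. It tends to infinity with $\|y\|$, because $\theta_0$ is interior. It therefore has a minimizer $y$, at which its gradient vanishes. Thus $\theta_0$ is the mean of the density proportional to $e^{-\langle y,p\rangle}$ on $\mathcal C$.

Conditioned on $\langle y,p\rangle$, this density is uniform on a slice of $\mathcal C$. All these slices are dilates of one another, so the mean lies on the ray through their centroids. With $u=y/\langle y,\theta_0\rangle$, the convex body
$$K=\{z\in u^\perp:\theta_0+z\in\mathcal C\}$$
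therefore has centroid zero. Put $n=s-1$ and $K_0=K\cap-K=S\cap u^\perp$.

**Choosing the norm.** Apply (F3) to $K-K$. Take the resulting ellipsoid $\mathbb B$ as the unit ball of a Euclidean norm $|\cdot|$ on $u^\perp$. Then $K_0\subseteq K\subseteq K-K$ is covered by at most $C_1^n$ sets $y_i+\mathbb B$.

By (F1) and (F2), one of these sets meets $K_0$ in volume at least $(8C_1)^{-n}\omega_n$. The Minkowski average of that intersection and its negative lies in $K_0\cap\mathbb B$. By Brunn–Minkowski,
$$\operatorname{vol}(K_0\cap\mathbb B)\ge(8C_1)^{-n}\omega_n.\tag{B.1}$$

**A section of bounded radius.** Let $k=\lfloor n/2\rfloor\ge n/3$. Let $G$ be a $k\times n$ standard Gaussian matrix in orthonormal coordinates for $|\cdot|$. Since $\mathbb E\|G\|_{\rm op}\le2\sqrt n$, we have $\|G\|_{\rm op}\le8\sqrt n$ with probability at least $3/4$.

For $y\ne0$, bounding the Gaussian density and using $\omega_k\le(2\pi e/k)^{k/2}$ gives
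$$\Pr\big(\|Gy\|\le\eta\sqrt n\,|y|\big)\le\big(\eta\sqrt{en/k}\big)^k\le(3\eta)^k.$$
Take $\eta=1/(24C_1^3)$. The union bound over the $y_i$ is at most $2^{-n}\le1/4$. Hence some full-rank $G$ satisfies $\|G\|_{\rm op}\le8\sqrt n$ and $\|Gy_i\|\ge\eta\sqrt n\,|y_i|$ for all $i$.

Let $E=\ker G$. Its dimension is $m=\lceil n/2\rceil\ge s/3$. If $z\in K\cap E$ and $|z-y_i|\le1$, then
$$\eta\sqrt n\,|y_i|\le\|G(y_i-z)\|\le8\sqrt n.$$
Consequently $|z|\le C_2:=1+8/\eta$.

**The section has large width.** Among parallel sections of a symmetric convex body, the central one has the largest volume. Therefore
$$\operatorname{vol}(K_0\cap\mathbb B)\le\omega_k\operatorname{vol}_m(K_0\cap E).$$
A product of two balls of radius $1/\sqrt2$ fits inside the unit ball, so $\omega_n\ge2^{-n/2}\omega_k\omega_m$. Together with (B.1) and $n\le2m$, this gives
$$\operatorname{vol}_m(S\cap E)\ge(12C_1)^{-2m}\omega_m.$$
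Divide the norm by $C_2$. Then (a) holds by homogeneity, and (F4) gives (b) with $c_0=(12C_1)^{-2}/C_2$. ∎

### B.2 Hiding an action

Let $\|\cdot\|_S$ be the norm with unit ball $S$, and let $\|\cdot\|_*$ be its dual. The definition of $S$ gives $\|\theta_0\|_S\le1$ and $\|u\|_*\le1$. Put
$$F=\mathbb R\theta_0+E,\qquad N=\frac8{c_0\rho},\qquad A_0=\{y\in F^\perp:\|y\|_*\le N\}.$$
The elements of $A_0$ are the decoys.

By Lemma B.1(a), the maximum in Lemma B.1(b) never exceeds $1$. It is therefore at least $c_0/2$ on a set $\mathcal V$ of spherical measure at least $c_0/2$. For $v\in\mathcal V$, choose $z_v\in S\cap E$ with $(v,z_v)=c_0/2$. Set $\theta_v=\theta_0+\rho z_v\in\Theta_\rho$.

Define a linear functional on $F$ by
$$\langle x_v,t\theta_0+z\rangle=\tfrac N2(v,z)-t.$$
If $t\theta_0+z\in S$, Lemma B.1(a) applied to $(1\pm t)\theta_0\pm z$ gives $|z|+|t|\le1$. The functional thus has norm at most $N/2$. By Hahn–Banach, it extends to a vector $x_v$ with $\|x_v\|_*\le N/2$. For measurability, take the choices of $z_v$ and $x_v$ with least Euclidean norm. By construction,
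$$\langle\theta_v,x_v\rangle=1,\qquad\langle\theta_v,y\rangle=\langle\theta_0,y\rangle=0\quad(y\in A_0).\tag{B.2}$$

All actions used below have dual norm at most $N$, and hence Euclidean norm at most $N/r_0$. Also $\|\theta_v\|\le\|\theta_0\|+r_1$. The norm conditions of Assumption 3.1 therefore hold for $R\ge R_0$.

Say that a query $p$ *hits* $v$ if $\langle p,x_v\rangle>\max_{y\in A_0}\langle p,y\rangle$.

**Lemma B.2.** *For every fixed $p\in\mathcal C$ and for $v$ uniform on $\mathcal V$,*
$$\Pr(p\text{ hits }v)\le\frac2{c_0}\exp\Big(-\frac{c_0^2\rho^2s}{96}\Big).$$

*Proof.* Let $p'$ be a nearest point of $F$ to $p$ in $\|\cdot\|_S$, at distance $\eta$. By duality, $\max_{y\in A_0}\langle p,y\rangle=N\eta$.

Put $p''=p'+\eta\theta_0$. Since $\eta\theta_0+(p'-p)\in\mathcal C$ and $p\in\mathcal C$, we have $p''\in\mathcal C\cap F$. Also $\|p-p''\|_S\le2\eta$, so
$$\langle p,x_v\rangle\le\langle p'',x_v\rangle+N\eta.$$
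A hit therefore requires $\langle p'',x_v\rangle>0$.

By Lemma B.1(a), either $p''=0$, or $p''=t(\theta_0+z)$ with $t>0$ and $|z|\le1$. In the second case, a hit requires $(v,z)>2/N=c_0\rho/4$. The vector $z$ does not depend on $v$. Apply the cap bound in (F4), use $m\ge s/3$, and divide by the measure of $\mathcal V$. ∎

Choose the constant $c$ in Theorem 3.6 so that $c\exp(c\rho^2s)$ times this probability bound is at most $e^{-4}$.

### B.3 Proof of Theorem 3.6

Fix a planner for $A_0$, and run the learner on the noiseless reference instance $(\theta_0,A_0)$. It plays only in $A_0$ and observes only zeros.

For $v\in\mathcal V$, consider the instance with parameter $\theta_v$ and action set $\operatorname{conv}(A_0\cup\{x_v\})$. Its planner returns $x_v$ on a hit and copies the reference planner otherwise. With the same internal randomness, (B.2) shows that the two runs agree until a hit occurs.

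Draw $v$ uniformly from $\mathcal V$, independently of the reference run. By Lemma B.2, that run contains a hit with probability at most $e^{-4}$. Hence, for some fixed $v$, the runs agree throughout with probability at least $1-e^{-4}>0.9$. On this event every round has regret $1$. ∎

### B.4 Proof of Theorem 3.8(ii)

Let $\varepsilon=T^{-1/3}$. The hypothesis on $T$ ensures that $\varepsilon\le1/(8N)$. Define
$$P=\{\varepsilon y-u/2:\|y\|_*\le N\},\qquad A^0=P\cup\varepsilon A_0,\qquad A^v=A^0\cup\{\varepsilon x_v\}.$$
For $\|y\|_*\le N$, the vector $\varepsilon y$ is half the difference of two points of $P$. So $P$ is a perfect exploration basis for all these sets.

Use rewards in $\{\pm1\}$. We compare $(\theta_v,A^v)$, for $v$ uniform on $\mathcal V$, with the reference instance $(\theta_0,A^0)$. The planner for $A^v$ copies a fixed planner for $A^0$ unless $\varepsilon x_v$ is strictly better. That can happen only on a hit.

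We have $\langle u,\theta_v\rangle=\langle u,\theta_0\rangle=1$ and $\|\theta_v\|_S\le2$. Thus an action in $P$ has mean in $[-3/4,-1/4]$ under both parameters. Its two means differ by at most $\varepsilon N\rho=8\varepsilon/c_0$. The relative entropy between signs with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$, which here is at most $C_3\varepsilon^2$ for a universal $C_3$. Actions in $\varepsilon A_0$ have mean zero under both parameters.

Stop the transcript at the first hit, before the answer is given. The two stopped transcripts are mutually absolutely continuous, so in both of them the learner plays only in $A^0$. Let $r$ be the expected regret on $(\theta_v,A^v)$, averaged over $v$. Each play in $P$ costs at least $1/4$, so the expected number of such plays is at most $4r$. By the chain rule, the joint law of $v$ and the stopped transcript has relative entropy at most $4C_3\varepsilon^2r$ with respect to its reference counterpart.

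Let $\pi_1$ and $\pi_0$ be the probabilities of a hit under these two laws. Lemma B.2 gives $\pi_0\le e^{-4}$. Data processing gives
$$4\pi_1\le4C_3\varepsilon^2r+\log2.$$
If $\pi_1\ge1/2$, then $r\ge T^{2/3}/(4C_3)$. Otherwise, with probability at least $1/2$ there is no hit and every round costs at least $\varepsilon$. In that case $r\ge T^{2/3}/2$. Some fixed $v$ attains at least the average. ∎

## Appendix C. Proof of Theorem 3.9

For each constant $\gamma>0$, there are binary codes of polynomial block length with deterministic polynomial-time encoding and list decoding from a fraction $1/2-\gamma$ of errors (Guruswami and Sudan, 2000). Encode the assignments of $\varphi$ by such a code, with $\gamma=\rho/4$ and block length $n\ge8/\rho$.

Put $k=\lfloor(1/2-\rho/4)n\rfloor$ and $d=2n$. Index the coordinates by $(i,b)\in[n]\times\{0,1\}$. The set $A_\varphi$ consists of the indicator vectors of two kinds of sets:

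- *decoys*, which are unions of $k$ pairs $\{(i,0),(i,1)\}$;
- *transversals* $\{(i,w_i):i\in[n]\}$, where $w$ encodes a satisfying assignment.

**Planning.** Given costs $p_{ib}\ge0$, let $\sigma_i=p_{i0}+p_{i1}$ and $\pi_{ib}=p_{ib}/\sigma_i$, with $\pi_{ib}=1/2$ when $\sigma_i=0$. The cheapest decoy uses the $k$ smallest $\sigma_i$.

A transversal $w$ costs $\sum_i\sigma_i\pi_{i,w_i}$. If $\sum_i\pi_{i,w_i}\ge k$, this is at least the cost of the cheapest decoy, because each $\pi_{i,w_i}$ lies in $[0,1]$. It therefore suffices to find the codewords with $\sum_i\pi_{i,w_i}<k$.

For $\tau\in[0,1]$, define a word by $w_i^\tau=\mathbf 1\{\pi_{i1}\le\tau\}$. When $\tau$ is uniform, $\Pr(w_i^\tau\ne w_i)=\pi_{i,w_i}$. Every relevant codeword is thus within Hamming distance $k$ of some $w^\tau$. There are at most $n+1$ distinct such words. List-decode each of them, keep the satisfying assignments, and compare their transversals with the cheapest decoy. This proves (i).

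**Learning.** Suppose a learner as in (ii) exists. Choose $T=\mathrm{poly}(|\varphi|)$ so that its regret bound is at most $\rho T/16$. Simulate it for its allotted running time, answering every decoy with reward $-k/n$.If it plays an action other than a decoy, stop. Use the list decoder to check whether that action is the transversal of a satisfying assignment, and accept exactly when it is. Reject if only decoys are played. An unsatisfiable formula is never accepted.

Now suppose that $w$ encodes a satisfying assignment. Give coordinate $(i,w_i)$ cost $1-\rho$ and its partner cost $1+\rho$. Every decoy then has reward $-k/n$, so the simulation is exact until the first transversal is played. Since $2k\ge(1-3\rho/4)n$, each decoy incurs regret
$$\frac{2k-(1-\rho)n}{2n}\ge\frac\rho8.$$
By the regret bound, the learner plays only decoys with probability at most $1/2$. The simulation therefore accepts with probability at least $1/2$, which places satisfiability in $\mathsf{RP}$. ∎
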